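\documentclass[preprint,prb,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{RANDOM MATRIX THEORY OF PHASE RECOVERY FROM THE INTENSITIES
TRANSMITTED BY A THICK DISORDERED WAVEGUIDE}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The $N^2$ angular transmission coefficients of a single quasi-1D sample are
shown to determine its complex transmission matrix, up to row and column phases
and complex conjugation, with an exponentially small error. The setting is the
time-reversal invariant isotropic (DMPK) ensemble, with length $L$, mean free
path $l$, and $N\to\infty$ at fixed $Nl/L$. The smallest error attainable from
exact intensities is $\exp[-(1-1/\sqrt2+o(1))L/l]$. The reconstruction is not
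claimed to be computationally efficient.
\end{abstract}

\maketitle

The intensity statistics of a wave that has crossed a disordered waveguide is
governed by the eigenvalues of $t^\dagger t$, where $t$ is the $N\times N$
transmission matrix. Nieuwenhuizen and van Rossum \cite{NR} found the
distributions of the total and the angular transmission coefficients in the
diffusive regime. Kogan and Kaveh \cite{KK} derived them from the isotropic
ensemble to leading order in $1/N$. For broken time-reversal symmetry, van
Langen, Brouwer and Beenakker \cite{LBB} followed them into the localized
regime. These results describe one coefficient at a time. An optical experiment,
however, can record all the coefficients $T_{ab}=|t_{ab}|^2$ of one sample. It
is natural to ask how much they tell about $t$ itself.

The variance of the total transmission in one sample is known to give the
participation number of the eigenchannels \cite{DSWG}. Methods that obtain $t$
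without a reference beam use many superpositions of the incident channels
\cite{Dremeau,Morote}, and not just the $N$ channels themselves. On the
mathematical side, Goucha and Gouveia \cite{GG} studied the least rank of a
matrix whose entries have given moduli. The parameter count used below also
underlies their lower bound on the typical value of that rank. Robust forms of
Wigner's theorem recover vectors from the moduli of their overlaps, when these
are known for all states \cite{CW} or for specially constructed sets of states
\cite{NPVA}. None of these works gives the accuracy with which the $T_{ab}$
determine $t$.

In this paper we find that accuracy, with the exact constant in the exponent. As
in Ref.~\cite{KK}, the transmission matrix is
\begin{equation}
t=u\,\sigma\,v,\qquad \sigma_\alpha=\sqrt{\tau_\alpha}=1/\cosh x_\alpha,\qquad
0<x_1<\dots<x_N,
\end{equation}
where $u$ and $v$ have the invariant distribution on $U(N)$, and $u,v,x$ are
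independent. The law of $x$ is given by the Dorokhov--Mello--Pereyra--Kumar
(DMPK) equation \cite{RMP}. Let $\gamma$ run over the $N^2$ linear forms
$x_\beta\pm x_\alpha$ ($\alpha<\beta$) and $2x_\alpha$. Then $x$ is the position
at time $1/g$ of the diffusion that starts at the origin and has generator
\begin{equation}
\mathcal D=\frac1{2J}\,\nabla\cdot J\,\nabla,\qquad
J=\prod_\gamma\sinh\gamma(x),\qquad g=\frac{(N+1)\,l}{L}.
\end{equation}

The intensities do not change if $t$ is conjugated, or multiplied on either side
by a diagonal unitary matrix. We call such matrices equivalent, and write
$\dist(t,t')$ for the Frobenius distance between equivalence classes. The
abbreviation w.h.p.\ means ``with probability tending to one''.

\medskip\noindent\textbf{Theorem.} \emph{Fix $0<g<\infty$, let $N\to\infty$, and
put $\rho_*=1-1/\sqrt2$.}

(i) \emph{For every $0<\rho<\rho_*$ there are Borel maps $\hat t$ from real to
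complex $N\times N$ matrices such that w.h.p., for every real error matrix $E$,}
\begin{equation}\label{main}
\dist\big(\hat t(T+E),\,t\big)\le e^{-\rho L/l}+e^{N^{0.07}}\|E\|.
\end{equation}

(ii) \emph{For every $\rho>\rho_*$ and every choice of Borel maps $\hat t$,
w.h.p.\ $\dist(\hat t(T),t)>e^{-\rho L/l}$.}
\medskip

We shall see that $\sigma_\alpha=e^{-\alpha/g+o(N)}$ for $\alpha\le N/2$. By (i),
the intensities therefore give the largest $\rho N$ transmission eigenvalues of
the sample with exponentially small relative error, for any
$\rho<\rho_*\approx0.293$.

The constant has a simple meaning. Matrices of rank $\rho N$ have
$2[1-(1-\rho)^2]N^2$ real parameters, and this number equals $N^2$ at
$\rho=\rho_*$. The count alone does not exclude a second solution, and most of
the proof is devoted to that. We first show that two typical matrices with the
same intensities are close. We then show that their normalized difference has
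approximate rank $o(N)$, and lower this rank step by step until only row and
column phases remain.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm and $s_k(Z)$ is the
$k$th singular value. The product $\circ$ and the square $|Z|^2$ are entrywise,
and $\phi$ always denotes a real matrix. A Gaussian matrix has independent
standard complex Gaussian entries. Positive constants $C,c$ do not depend on
$N$, and $A\lesssim B$ means $A\le N^CB$. Let $P_j$ and $Q_j$ project onto the
first $j$ left and right singular vectors of $t$. We put $P_j^\perp=1-P_j$,
$Q_j^\perp=1-Q_j$ and $t^{(j)}=P_jt=tQ_j$, and denote the range of $P_j$ by
$U_j$. Since $t^T$ has the law of $t$, whatever holds w.h.p.\ for $t$ also holds
w.h.p.\ for $t^T$.

Fix $\rho<\rho_*$ and integers $p,q$, with $q$ even and $\rho<p/q<\rho_*$. We
split $1,\dots,N$ into $\lfloor N/q\rfloor$ \emph{groups} of $q$ consecutive
indices, with fewer than $q$ left over. We set
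\begin{equation}
r=\lfloor\rho N\rfloor,\quad r_0=\lceil N^{0.02}\rceil,\quad
r_1=\lceil N^{0.07}\rceil,\quad \epsilon_0=e^{-N^{0.01}},\quad
\epsilon_1=e^{-N^{0.06}}.
\end{equation}

\medskip
Let us begin with the eigenvalues. Put $\mathbf n=(1,2,\dots,N)$,
$J_0=\prod_\gamma\gamma(x)$ and $\Theta=\prod_\gamma(1-e^{-2\gamma(x)})$, so
that $J=2^{-N^2}e^{2\mathbf n\cdot x}\Theta$. We use the identity \cite{BR}
\[
\frac{\nabla^2\sqrt J}{\sqrt J}=\|\mathbf n\|^2
-\frac14\sum_\gamma\frac{\|\gamma\|^2}{\sinh^2\gamma(x)},
\]
and its scaling limit, in which $J$ becomes $J_0$, $\sinh\gamma$ becomes
$\gamma$, and the constant term disappears. Let $\mathcal D_0$ be the generator
with $J_0$ in place of $J$. Its diffusion has density
$\mathcal Z^{-1}J_0e^{-g\|x\|^2/2}$ at time $1/g$. Integration over
$\alpha\le Nx_\alpha\le\alpha+\frac12$ shows that $\mathcal Z\ge N^{-CN^2}$.

The function $h=\sqrt{J/J_0}$ is smooth, $\nabla\ln h$ is bounded, and the two
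identities give $\mathcal D_0h/h\ge\|\mathbf n\|^2/2$. By Girsanov's formula,
the DMPK process has density $h(x)\exp(-\int\mathcal D_0h/h)$ with respect to
the $\mathcal D_0$ process. The density of $x$ therefore obeys
\begin{equation}\label{dens}
P(x)\le\mathcal Z^{-1}\sqrt{J_0\Theta}\,e^{-g\|x-\mathbf n/g\|^2/2}
\le N^{CN^2}\sqrt\Theta\,e^{-g\|x-\mathbf n/g\|^2/4}.
\end{equation}
Integrating this bound, we find that w.h.p.
\begin{equation}\label{ltwo}
\|x-\mathbf n/g\|^2\le CN^2\ln N,\qquad \Theta\ge N^{-CN^2}.
\end{equation}
Since the $x_\alpha$ are positive and ordered, a deviation of size $y$ from
$\alpha/g$ forces deviations of size $y/2$ at about $gy/2$ neighbouring
indices. Thus
\begin{equation}\label{prof}
x_\alpha\ge\alpha/g-N^{0.68}\quad(\alpha\le N),\qquad
x_\alpha\le\alpha/g+N^{0.68}\quad(\alpha\le N/2).
\end{equation}

The first channels need sharper bounds. Let
$F(\chi)=\sum_\alpha\ln(1+\tau_\alpha\sinh^2\chi)$ and
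$f_\alpha=(\sinh^2x_\alpha+\cosh^2\chi)^{-1}$. Differentiation gives
\[
\mathcal DF=-\sinh^2\chi\cosh^2\chi
\Big[\Big(\sum_\alpha f_\alpha\Big)^2+\sum_\alpha f_\alpha^2\Big]
\le-\tfrac14(\partial_\chi F)^2 .
\]
If $\chi$ grows from zero with constant speed $w$, the average of $F$ grows with
speed at most
$\langle w\,\partial_\chi F-\frac14(\partial_\chi F)^2\rangle\le w^2$. Hence
$\langle F(\chi)\rangle\le g\chi^2$; that is, the exponent found in
Refs.~\cite{NR,KK} is an upper bound. If $\chi\ge2$ and $x_k\le\chi/2$, then
$F(\chi)\ge ck\chi$, and this has probability at most $C\chi/k$. So w.h.p.\
$x_k\ge k/\ln N$ for $k=r_0$ and $k=r_1$.

In the other direction, let $R=x_1^2+\dots+x_q^2$. A pair $\alpha\le q<\beta$
contributes $x_\alpha[\coth(x_\beta+x_\alpha)-\coth(x_\beta-x_\alpha)]\le0$ to
$\mathcal DR$. It follows that $\mathcal DR\le C(1+R)$ and
$\langle R\rangle\le C$. Altogether, w.h.p.
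\begin{equation}\label{head}
\sigma_q\gtrsim1,\qquad \|t-t^{(r_0)}\|\le\epsilon_0,\qquad
\|t-t^{(r_1)}\|\le\epsilon_1^2 .
\end{equation}

\medskip
We turn to the eigenvectors, and first treat matrices of very small rank. Call
an $N\times j$ matrix \emph{norming} if its entries are $\lesssim1$ and if every
polynomial of bidegree $(1,1)$ or $(2,2)$ in $(y,\bar y)$, $y\in\C^j$, that is
bounded by one on its rows has coefficients $\lesssim1$. The span of its columns
is then also called norming.

A Gaussian matrix with $j\le r_1$ is norming w.h.p. Indeed, there are at most
$Cj^4$ orthonormal Hermite polynomials of degree at most four. Their empirical
Gram matrix differs from the identity by at most $Cj^4/\sqrt N\to0$ in mean
Frobenius norm. Since $u$ is obtained from a Gaussian matrix by the Gram--Schmidt
procedure, $U_{r_0}$ and $U_{r_1}$ are norming w.h.p.

The first lemma is a form of Wigner's theorem. Its proof uses the lifting
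$w\mapsto ww^\dagger$ familiar from phase retrieval \cite{CSV}.

\medskip\noindent\textbf{Lemma 1.} \emph{Let $m,m'$ be $N\times N$ matrices of
norm at most $N$. Suppose that the rows of $m$ lie in a norming subspace, and so
do the columns of $m'$. If all $|m_{ab}|\gtrsim1$ and $s_2(m)\gtrsim1$, then
$\dist(m,m')\lesssim\delta$, where $\delta=\big\||m|^2-|m'|^2\big\|$.}

\emph{Proof.} We may assume $\delta\le N^{-K}$ with $K$ large. Write $\approx$
for equality up to $N^C\delta$. The columns are $m_b=Xy_b$ and $m'_b=Gw_b$,
where $G$ and the matrix with rows $y_b$ are norming. The map
$\mathcal A(M)=\operatorname{diag}(GMG^\dagger)$ has a left inverse of norm
$\lesssim1$ that sends real vectors to Hermitian matrices. Put
\[
M(z,z')=\mathcal A^{-1}\big(Xz\circ\overline{Xz'}\big).
\]
Then $M(y_b,y_b)\approx w_bw_b^\dagger$ for all $b$. By the norming property,
all $2\times2$ minors of $M(y,y)$ are $\approx0$, and
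$\mathcal AM(z,z')\approx Xz\circ\overline{Xz'}$, for all $y,z,z'$ of norm
$\lesssim1$.

Note that $\|w_b\|\gtrsim1$. Let $e=w_1/\|w_1\|$, $\Pi=1-ee^\dagger$ and
$M_z=M(z,y_1)$. For $y=y_1+\lambda z$ and $M=M(y,y)$ we have
\[
(e^\dagger Me)\,\Pi M\Pi-\Pi Me\,e^\dagger M\Pi\approx0 .
\]
This is a polynomial in $\lambda,\bar\lambda$. The coefficient of $\lambda$
gives $\Pi M_z\Pi\approx0$. The coefficient of $\lambda^2$ then gives
$\|f(z)\|\,\|f'(z)\|\approx0$ for the linear maps $f(z)=\Pi M_ze$ and
$f'(z)=e^\dagger M_z\Pi$.

Let the unit vectors $z_1,z_2$ attain the operator norms of $f,f'$. At one of
$z_1,z_2,z_1+z_2$ both maps reach half their norms, so the product of the norms
is $\approx0$. One of the norms is $\gtrsim1$. Otherwise every $M_z$ would be
close to a multiple of $ee^\dagger$, and $X$ would be too close to rank one. The
other norm is therefore $\approx0$. Conjugating $m'$ transposes $M_z$ and
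exchanges $f$ and $f'$, so we may take $f'\approx0$.

Now $M_z\approx(Sz)w_1^\dagger$ for some matrix $S$, and hence
$Xz\circ\bar m_1\approx GSz\circ\bar m_1'$. This means $X\approx DGS$ with $D$
diagonal and unitary. Applying $\mathcal A^{-1}$ to $|GSy_b|^2\approx|Gw_b|^2$,
we get $Sy_b\approx e^{i\theta_b}w_b$. Thus $m_b\approx e^{i\theta_b}Dm'_b$.
\hfill$\square$

\medskip
Suppose also that $m$ has rank $j$ and that its column space is norming. Let
$m'$ tend to $m$ along a curve of matrices of rank $j$, with tangent $Z$. The
lemma then puts $Z$ within
\begin{equation}\label{lin}
N^C\|\re(\bar m\circ Z)\|
\end{equation}
of the space
$\mathcal O_m=\{(i(\psi_a+\psi'_b)m_{ab}):\psi,\psi'\in\R^N\}$, which is the
tangent space to the equivalence class of $m$.

The constant $\rho_*$ enters through a statement about matrices of fixed size.
Let $Y,Y'$ be real $q\times(q-p)$ matrices whose entries are jointly
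algebraically independent, and denote their rows by $Y_b,Y'_a$.

\medskip\noindent\textbf{Lemma 2.} (a) \emph{For some $\xi\in\C^{q\times q}$,
the map $\phi\mapsto Y'^T(\phi\circ\xi)Y$ is injective.}

(b) \emph{For some $q'$ and $\xi\in\C^{q'\times q}$, the map
$(\phi,\Xi)\mapsto(i\phi\circ\xi)Y-\xi\,\Xi$ is injective. Here $\phi$ has zero
first row and $\Xi\in\C^{q\times(q-p)}$.}

\emph{Proof.} (a) The $q^2$ real vectors $Y'_a\otimes Y_b$ span a space of
dimension $(q-p)^2>q^2/2$. Their linearly independent subsets are preserved by
separate permutations of $a$ and $b$. Averaging a basis over these permutations
shows that any $n$ of the vectors have rank at least $n/2$. By the Rado--Horn
theorem \cite{RH}, a family with this property is the union of two independent
families. Take $\xi_{ab}=1$ on the first and $\xi_{ab}=i$ on the second, and
separate real and imaginary parts.

(b) Take as rows of $\xi$ all vectors with entries in $\{1,2,i,2i\}$ of which
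exactly $q/2$ are real. Suppose that $(i\phi\circ\xi)Y=\xi\,\Xi$. Subtract two
rows that have the same set $S$ of real positions and differ only at $b\in S$.
This shows that the row $\Xi_b$ has its imaginary part in the span of
$\{Y_j\}_{j\in S}$ and its real part in the span of $\{Y_j\}_{j\notin S}$, for
every $S\ni b$ of size $q/2$.

Any $q/2+1$ rows of $Y$ are independent. Exchanging one element of
$S\setminus\{b\}$ with one outside $S$ therefore shows that $\Xi_b=i\psi_bY_b$
with $\psi_b$ real. Separating real and imaginary parts in each row now gives
$\phi_{ab}=\psi_b$, and the first row gives $\psi=0$. \hfill$\square$

\medskip
The Gram determinants of these two maps are thus nonzero polynomials in
$\xi,\bar\xi$. Any fixed nonzero polynomial has modulus $\gtrsim1$ w.h.p.\ on
all submatrices of $t$ of the appropriate size. To see this, note that the set
where its modulus is less than $\delta$ has volume at most $C\delta^c$ in a
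fixed ball. A $q'\times q$ corner $w$ of $u$ or $v$ has density proportional to
$\det(1-w^\dagger w)^{N-q-q'}$ \cite{Collins}, so this density is $\lesssim1$.
Given $v$ and $\sigma$, a submatrix of $t$ with column set $I$ has the law of
$w(v_I^\dagger\sigma^2v_I)^{1/2}$, where $v_I$ consists of the corresponding
columns of $v$. The second factor has an inverse of norm $\lesssim1$, by
Eq.~(\ref{head}) and the volume bound applied to the minors of $v$. There are
only $N^C$ submatrices, and the claim follows.

Consequently, w.h.p.\ all $|t_{ab}|\gtrsim1$, and all submatrices $\xi$ of $t$
of the sizes in Lemma 2 satisfy
\begin{align}
\|\phi\|&\lesssim\|Y'^T(\phi\circ\xi)Y\|,\label{blockA}\\
\|\phi\|+\|\Xi\|&\lesssim\|(i\phi\circ\xi)Y-\xi\,\Xi\|
\quad\text{if $\phi$ has zero first row.}\label{blockB}
\end{align}
By Eq.~(\ref{head}), the same is true of $t^{(r_0)}$ and $t^{(r_1)}$. We now
pass from the small blocks to the whole matrix.

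\medskip\noindent\textbf{Lemma 3.} \emph{The following hold w.h.p.}

(a) \emph{On the space $\mathcal T=\{Z:P_r^\perp ZQ_r^\perp=0\}$, the
real-linear map $Z\mapsto\re(\bar t\circ Z)$ has $o(N^2)$ singular values below
$\epsilon_1$.}

(b) \emph{Suppose that $\|Z\|\le1$, that
$\|\re(\bar t\circ Z)\|\le\epsilon_1$, and that $P_r^\perp ZQ_r^\perp$ is within
$N^2\epsilon_1$ of a matrix of rank at most $N^{0.7}$. Then
$s_k(Z)\le\epsilon_0$ for $k=\lfloor N^{0.95}\rfloor$.}

\emph{Proof.} Condition on $\sigma$ and on $m=t^{(r_1)}$. The ranges of
$P_r^\perp$ and $Q_r^\perp$ can be realized as those of $P_{r_1}^\perp X$ and
$Q_{r_1}^\perp X'$, where $X,X'$ are independent Gaussian $N\times(N-r)$
matrices. Write $X=(X_1,X_2)$, where $X_1$ has $(q-p)\lfloor N/q\rfloor$
columns, and split $X'$ in the same way. Then $X_2$ has $n\ge cN$ columns.
Define
\[
\mathcal M\phi=X_1^\dagger(\phi\circ m)X_1' .
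\]

Restrict $\mathcal M$ for the moment to matrices $\phi$ that vanish in the
leftover rows and columns. Its Gram determinant $\Psi$ is a polynomial in
$X_1,X_1'$ of degree $d\le4N^2$. If $X_1$ and $X_1'$ are block diagonal with
blocks $Y'$ and $Y$, then $\Psi\ge N^{-CN^2}$ by Eq.~(\ref{blockA}). The Hermite
expansion of $\Psi$ has at most $N^{CN^2}$ terms, and each normalized Hermite
polynomial is at most $N^{CN^2}$ at that point. Hence
$\langle\Psi^2\rangle\ge N^{-CN^2}$.

The Carbery--Wright inequality \cite{CarW} states that a polynomial of degree
$d$ in Gaussian variables satisfies
$|\Psi|\le\delta^d\langle\Psi^2\rangle^{1/2}$ with probability at most
$Cd\,\delta$. So w.h.p.\ $\Psi\ge N^{-CN^2}$. All singular values of
$\mathcal M$ are $\lesssim1$. Therefore at most
\[
D=CN^{1.94}\ln N
\]
of them lie below $\epsilon_1^{1/4}$. Restoring the $O(N)$ leftover entries only
changes the constant.

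If $\|\re(\bar t\circ Z)\|\le\epsilon_1\|Z\|$, then $Z=i\phi\circ m$ up to
$N^C\epsilon_1\|Z\|$, with $\phi$ linear in $Z$. If in addition
$Z\in\mathcal T$ and $P_{r_1}Z=ZQ_{r_1}=0$, then $X^\dagger ZX'=0$ and
$\|\mathcal M\phi\|\lesssim\epsilon_1\|\phi\|$. A space of such $Z$ has
dimension at most $D$. The two extra equations have real codimension at most
$4r_1N$, and (a) follows.

In (b) we again have $Z=i\phi\circ m$ up to $N^C\epsilon_1$. The matrix
$X^\dagger(\phi\circ m)X'$ is within $N^C\epsilon_1$ of a matrix $R$ of rank at
most $N^{0.7}+2r_1$. Up to $N^C\epsilon_1^{3/4}$, the matrix $\phi$ is determined
by $R$ and by its components along the $D$ lowest singular vectors of
$\mathcal M$. Given $X_1$ and $X_1'$, there is thus a list of at most
$\exp(CN^2\ln N)$ pairs that approximates every such pair $(\phi,R)$ to within
$\epsilon_1^{2/3}$.

Fix a pair in the list for which $Z_0=\phi\circ m$ has
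$s_k(Z_0)\ge\epsilon_1^{1/4}$. Let $R_2$ be the lower right $n\times n$ block of
$R$. Integrating over $X_2$ first, we find
\begin{align*}
\operatorname{Prob}\big(\|X_2^\dagger Z_0X_2'-R_2\|^2\le\epsilon_1\big)
&\le e\,\big\langle\det(1+Z_0X_2'X_2'^\dagger Z_0^\dagger/\epsilon_1)^{-n}\big\rangle\\
&\le e\,\epsilon_1^{kn/4}\,\big\langle\det(\Gamma\Gamma^\dagger)^{-n/2}\big\rangle ,
\end{align*}
where $\Gamma$ is a Gaussian $k\times n$ matrix. The last average is at most
one, because $\det\Gamma\Gamma^\dagger$ is a product of independent gamma
variables with parameters $n,\dots,n-k+1$. The probability is thus at most
$\exp(-cN^{2.01})$, and summing over the list proves (b). \hfill$\square$

\medskip
To remove perturbations of small rank we need a second probabilistic estimate.
Let $A_1,\dots,A_N$ be real-linear maps on $\C^k$ with norms $\lesssim1$. Call
this system \emph{stable} if for each group $I$ there are vectors
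$\eta_b\in\C^p$, with $\|\eta_b\|\le1$, such that
\begin{equation}\label{stab}
\|\Delta\|\lesssim\sum_{b\in I}\|A_b\Delta\eta_b\|
\qquad\text{for all }\Delta\in\C^{k\times p}.
\end{equation}
For a real-linear map put $\Lambda(A)=\frac12\ln\det(1+A^TA)$. For a complex
matrix this equals $\sum_j\ln(1+s_j^2)$.

\medskip\noindent\textbf{Lemma 4.} \emph{Fix a stable system with
$1\le k\le N^{0.95}$, vectors $a_b$, and numbers $\delta,h>0$. Let
$y_1,\dots,y_N$ be independent Gaussian vectors in $\C^n$, where $n\le\rho N$.
Outside an event of probability $e^{-h}$, if all $\|y_b\|\le N$, then every
$\Xi\in\C^{k\times n}$ with $\max_b\|A_b\Xi y_b-a_b\|\le\delta$ satisfies}
\[
\Lambda(\Xi/\delta)\le C(k\ln N+h/N).
\]
\emph{The constant does not depend on $k$, $a_b$, $\delta$ or $h$.}

\emph{Proof.} By scaling we may take $\del\phantom{}ta=1$. Apply
Eq.~(\ref{stab}) to $\Delta=\Xi W$, with $W\in\C^{n\times p}$. The function
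$\ln\det(1+\,\cdot\,)$ is monotone and subadditive on positive quadratic forms
in $W$. Hence
\[
\sum_{b\in I}\Lambda(A_b\Xi)\ge p\,\Lambda(N^{-C}\Xi)
\ge p\,\Lambda(\Xi)-Ck\ln N .
\]
Consider the integral
\[
\mathcal I=\int d\Xi\;e^{-(n+k)\Lambda(\Xi)}
\prod_{b=1}^N\exp\big[\Lambda(A_b\Xi)-\|A_b\Xi y_b-a_b\|^2\big].
\]
Each factor of the product has average at most one. Hua's integral \cite{Hua}
then gives
\[
\langle\mathcal I\rangle\le\int\frac{d\Xi}{\det(1+\Xi\Xi^\dagger)^{n+k}}
=\pi^{nk}\prod_{j=0}^{k-1}\frac{j!}{(n+j)!}\le\pi^{nk}.
\]

If $\Xi$ is as in the statement, restrict $\mathcal I$ to a ball of radius
$N^{-C}$ around it. There the residuals are at most $2$, and $\Lambda$ changes by
at most $k$. Since $p\lfloor N/q\rfloor-n-k\ge cN$, we obtain
$\mathcal I\ge\exp[cN\Lambda(\Xi)-CNk\ln N]$. Markov's inequality completes the
proof. \hfill$\square$

\medskip
We use this lemma twice, first on the rows of $t$ and then on its columns $t_b$.
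Call a subspace $U\subset\C^N$ \emph{stable for $t$} if for each group $I$ there
are vectors $\eta_b$ as above such that
\begin{equation}\label{stabU}
\|\Delta\|\lesssim\sum_{b\in I}
\Big(\big\|\re[\bar t_b\circ(\Delta\eta_b+w_b)]\big\|+\epsilon_0\|w_b\|\Big)
\end{equation}
for all $w_b\in U$ and all $N\times p$ matrices $\Delta$ with columns orthogonal
to $U$. Such a subspace is also stable for every matrix within $\epsilon_0$ of
$t$.

\medskip\noindent\textbf{Lemma 5.} \emph{The subspaces $U_{r_0}$ and $U_r$ are
stable for $t$ w.h.p.}

\emph{Proof.} Let $j$ be $r_0$ or $r$. Let $\xi$ be the $N\times q$ matrix formed
by one group of columns of $t^{(r_0)}$. Given $\xi$, the space $U_j$ is uniformly
distributed among the $j$-dimensional spaces that contain its columns. It is
therefore spanned by $\xi$ and an independent Gaussian $N\times(j-q)$ matrix
$G$. We claim that
\begin{equation}\label{strip}
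\|P_j^\perp(\phi\circ\xi)\|\lesssim\|P_j^\perp(\phi\circ\xi)Y\|
\qquad\text{for all }\phi\in\R^{N\times q}.
\end{equation}
Subtracting the first row of $\phi$ from every row changes neither side, so let
that row vanish. Write
\[
(i\phi\circ\xi)Y=\xi\,\Xi_0+G\,\Xi+E,
\]
where $\|E\|$ is the right side of Eq.~(\ref{strip}).

Let $A_a$ be the real orthogonal projection of $\C^{q-p}$ onto the orthogonal
complement of $(i\R^q\circ\xi_a)Y$, where $\xi_a$ is the $a$th row. Viewing rows
as vectors, we have
\[
\|A_a\Xi^TG_a+A_a\Xi_0^T\xi_a\|\le\|E\| .
\]
The system $A_a$ is stable. To check this on a group of rows, let $\xi_I$ be the
corresponding $q\times q$ block. Take the $\eta_a$ to be the rows of a real
$q\times p$ matrix $\eta$ with orthonormal columns and $Y'^T\eta=0$. If the right
side of Eq.~(\ref{stab}) equals $\mu$, then $\eta\Delta^T$ is within $\mu$ of
some $(i\phi'\circ\xi_I)Y$. Multiplying by $Y'^T$ and using Eq.~(\ref{blockA}),
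we get $\|\phi'\|\lesssim\mu$, and hence $\|\Delta\|\lesssim\mu$.

Suppose now that $\|\Xi_0\|+\|\Xi\|=1$ and $\|E\|\le N^{-K}$. The matrix $\Xi_0$
has fixed size, so it can be rounded to within $N^{-K}$ using $N^{CK}$ values.
Apply Lemma 4, with $h=N$, to each value. This gives $\|\Xi\|\le N^{C-K}$, with
$C$ independent of $K$. Eq.~(\ref{blockB}) then gives $\|\Xi_0\|\le N^{C-K}$,
which is a contradiction for large $K$. Thus $\|\Xi\|\lesssim\|E\|$ in general.
Applying Eq.~(\ref{blockB}) to sets of $q'$ rows that include the first, we get
$\|\phi\|\lesssim\|E\|$. This proves Eq.~(\ref{strip}). Given the block
inequalities, it fails with exponentially small probability, so it holds w.h.p.\
for all groups.

Finally, choose $\eta$ with orthonormal columns and $\eta^TY=0$, and let $W$ have
columns $w_b\in U_j$. Put $\mu=\|\re[\bar\xi\circ(\Delta\eta^T+W)]\|$. Then
$\Delta\eta^T+W$ is within $N^C\mu$ of some $i\phi\circ\xi$, and so
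$\|P_j^\perp(\phi\circ\xi)Y\|\lesssim\mu$. By Eq.~(\ref{strip}),
$\|\Delta\|\lesssim\mu$. Replacing $\xi$ by the columns of $t$ changes $\mu$ by
at most $\epsilon_0(\|\Delta\|+\|W\|)$, and Eq.~(\ref{stabU}) follows.
\hfill$\square$

\medskip
Call a quantity \emph{negligible} if its norm is at most $\epsilon_0^{\,c}$.
Write $\rk Z\le k$ if $Z$ differs negligibly from a matrix of rank at most $k$.
In particular, $\rk Z<1$ means that $Z$ is negligible. In the next lemma the
constants of the conclusion depend on those of the hypotheses, which are fixed
in advance. The lemma will be used a bounded number of times.

\medskip\noindent\textbf{Lemma 6.} \emph{The following holds w.h.p.,
simultaneously for all subspaces $U$ that are stable for $t$. Let $P^\perp$
project onto the orthogonal complement of $U$, let $r_0\le k\le N^{0.95}$, and
let $m\ge0$. Suppose that $\|Z\|\le1$, that $\re(\bar t\circ Z)$ is negligible,
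that $\rk Z\le k$, and that $\rk(P^\perp ZQ_r^\perp)\le m$. Then}
\[
\rk(P^\perp ZQ_{r_0}^\perp)\le C(m+r_0^2k^2/N).
\]

\emph{Proof.} We may assume that $Z$ has rank at most $k$, and that $m\le k$ are
integers. Obtain $v^T$ from a Gaussian matrix by the Gram--Schmidt procedure. Let
$H_0$ consist of the first $r_0$ columns of that matrix and $H_1$ of the next
$r-r_0$, and denote their rows by $y_b^0$ and $y_b$. The matrix $(H_0,H_1)$ is
well conditioned w.h.p. The column $t_b$ is within $\epsilon_0$ of $Xy_b^0$, for
a matrix $X$ of norm $\lesssim1$. Up to a negligible error,
\begin{equation}\label{dec}
Z=\Delta H_1^T+\Delta_0H_0^T+W_1R+W_2R' .
\end{equation}
The first two terms make up $P^\perp ZQ_r$, the third approximates
$P^\perp ZQ_r^\perp$, and the fourth is $(1-P^\perp)Z$. The matrix $W_1$ has at
most $m$ orthonormal columns, and $W_2$ has at most $k$ orthonormal columns,
which lie in $U$. It suffices to bound $\rk\Delta$.

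Let $\delta=\epsilon_0^{\,c}\ge\epsilon_0$ exceed all the errors so far. Let
$k(\delta)\le k$ be the number of singular values of $\Delta$ above $\delta$, and
suppose that it is nonzero. Truncating at this level, we replace $\Delta$ by
$W\Xi$, where $W$ has $k(\delta)$ orthonormal columns orthogonal to $U$. Put
$F=(W,\Delta_0,W_1,W_2)$; this matrix has at most $4k$ columns.

The vector $\re[\overline{Xy^0}\circ Fz]$ is a real-linear function of the tensor
$\bar y^0\otimes z$. Replacing this linear map by the square root of its Gram
matrix, we can write
\begin{equation}\label{tensor}
\big\|\re[\overline{Xy^0}\circ Fz]\big\|=\|\mathcal B(\bar y^0\otimes z)\|,
\end{equation}
where $\mathcal B$ is a real square matrix of size at most $8r_0k$ and norm
$\lesssim1$. The subspace $U$ may depend on $H_1$, but it affects the argument
only through this small matrix.

Round $\mathcal B$ and $R$ to within $\delta$. Counting also the possible sizes
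of the blocks, there are at most $\exp[C(r_0^2k^2+mN)N^{0.01}]$ results. For each
result define $A_b$ and $a_b$ by
\[
\|A_bz-a_b\|^2=\min_w\Big\{
\big\|\mathcal B\big(\bar y_b^0\otimes(z,y_b^0,R_b,w)\big)\big\|^2
+\delta^2\|w\|^2\Big\},
\]
taking $A_bz-a_b$ to be the residual of this least squares problem. Here $R_b$ is
the $b$th column of $R$. The list of systems so obtained depends on $H_0$ but not
on $H_1$.

Consider the system that comes from $Z$. The choice $w=R'_b$ gives
$\|A_b\Xi y_b-a_b\|\lesssim\delta$. The number $\|A_bz\|^2$ is the same minimum
with $(z,0,0,w)$ in the last slot. By Eq.~(\ref{tensor}), its minimizer satisfies
\[
\big\|\re[\bar t_b\circ(Wz+W_2w)]\big\|+\epsilon_0\|w\|
\lesssim\|A_bz\|+\delta\|z\| .
\]
Eq.~(\ref{stabU}) now implies that this system is stable.

Condition on $H_0$ and apply Lemma 4 to every stable system in the list. We take
$h$ equal to $N$ plus the logarithm of the length of the list. A change of
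$\delta$ by a factor $N^C$ changes $\Lambda$ by at most $Ck(\delta)\ln N$. Hence
w.h.p.
\[
k(\sqrt\delta)\ln(1/\delta)\le\Lambda(\Xi/\delta)
\le Ck(\delta)\ln N+C(m+r_0^2k^2/N)N^{0.01},
\]
and therefore
\[
k(\sqrt\delta)\le CN^{-0.01}(\ln N)\,k(\delta)+C(m+r_0^2k^2/N).
\]
After $300$ repetitions of the step $\delta\to\sqrt\delta$, the contribution of
the first term is less than $1/N$, while $\delta$ is still negligible.
\hfill$\square$

\medskip
We can now prove part (i). Call $t$ \emph{typical} if both $t$ and $t^T$ have the
following properties: Eqs.~(\ref{prof}) and (\ref{head}) hold, all entries are
$\gtrsim1$ in modulus, $U_{r_0}$ and $U_{r_1}$ are norming, and the conclusions
of Lemmas 3, 5 and 6 hold. These properties hold w.h.p., and they pass to
equivalent matrices. We claim that any two typical matrices, with intensities
$T$ and $T'$, satisfy
\begin{equation}\label{two}
d:=\dist(t,t')\le\epsilon_1^{-2}\big(\|T-T'\|+\sigma_{r+1}+\sigma'_{r+1}\big).
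\end{equation}

Suppose not. Since $d\le2\sqrt N$, we have $\|T-T'\|\lesssim\epsilon_1^2$.
Lemma 1, applied to $t^{(r_1)}$ and $t'^{(r_1)}$, then gives $d\le\epsilon_1$.
Replace $t'$ by the equivalent matrix nearest to $t$, and put $Z=(t'-t)/d$. Then
$\|Z\|=1$, and $Z$ is orthogonal to $\mathcal O_t$ in the real inner product.
Moreover,
\[
2\re(\bar t\circ Z)=(T'-T)/d-d\,|Z|^2,
\]
so that $\|\re(\bar t\circ Z)\|\le\epsilon_1$.

The matrices $P_r^\perp t'$ and $t'Q_r^\perp$ have operator norm at most $2d$.
The $\alpha$th eigenchannel of $t'$ therefore contributes to
$P_r^\perp t'Q_r^\perp$ a term of norm at most
$\min(\sigma'_\alpha,4d^2/\sigma'_\alpha)$. This is at most $4\epsilon_1d$ unless
$\epsilon_1\le\sigma'_\alpha/d\le1/\epsilon_1$. The exceptional channels have
$\alpha\le r$, and by Eq.~(\ref{prof}) there are at most $N^{0.7}$ of them.
Lemma 3(b) thus applies, and gives $\rk Z\le N^{0.95}$.

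Next we use the left singular vectors of $t$ together with the right singular
vectors of $t'$. We have
\[
\|P_r^\perp ZQ_r'^\perp\|\le
\big(\|P_r^\perp t\|+\|t'Q_r'^\perp\|\big)/d\lesssim\epsilon_1^2 .
\]
Suppose that $\rk Z\le k$, where $r_0\le k\le N^{0.95}$. The space $U_r$ is
stable for $t$, and hence for $t'$. Lemma 6 for $t'$, with $m=0$, gives
\[
\rk(P_r^\perp ZQ_{r_0}'^\perp)\le Cr_0^2k^2/N .
\]
Likewise, the span of the first $r_0$ left singular vectors of $t'^T$ is stable
for $t^T$. Lemma 6 for $t^T$ and $Z^T$, with $m=Cr_0^2k^2/N$, gives
\begin{equation}\label{iter}
\rk(P_{r_0}^\perp ZQ_{r_0}'^\perp)\le Cr_0^2k^2/N .
\end{equation}
It follows that $\rk Z\le2r_0+CN^{-0.01}k$. After $100$ repetitions we reach
$k\le3r_0$, and then the right side of Eq.~(\ref{iter}) is less than one.

Thus $Z$ differs negligibly from $Z_0=Z-P_{r_0}^\perp ZQ_{r_0}'^\perp$. Let
$m=P_{r_0}tQ'_{r_0}$, which differs negligibly from $t$. By an arbitrarily small
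change we may assume that $m=P_{r_0}mQ'_{r_0}$ has rank $r_0$. Its row and
column spaces are norming, and $Z_0$ is tangent at $m$ to the matrices of rank
$r_0$. By Eq.~(\ref{lin}), $Z_0$ is negligibly far from $\mathcal O_m$. Since all
$|m_{ab}|\gtrsim1$, the matrix $Z$ is then negligibly far from $\mathcal O_t$.
This is impossible for a unit vector orthogonal to $\mathcal O_t$, and
Eq.~(\ref{two}) is proved.

Choose a compact set of typical matrices whose probability tends to one. Let
$\hat t$ be a Borel selection of an element of this set whose intensities are
nearest to the data. If $t$ belongs to the set, the intensities of
$\hat t(T+E)$ are within $2\|E\|$ of $T$. Eqs.~(\ref{two}) and (\ref{prof}),
used with a slightly larger $\rho<\rho_*$, now give Eq.~(\ref{main}).

\medskip
Let us pass to part (ii). We first replace probability by volume. On complex
matrices, Lebesgue measure induces the density $c_NV(\tau)^2$ for the
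eigenvalues, where $V=\prod_{\alpha<\beta}(\tau_\alpha-\tau_\beta)$. Consider the
set
\[
\mathcal F=\{m:\ s_\alpha(m)\le e^{-\alpha/g+N^{0.7}}\text{ for all }\alpha\}.
\]
Its volume $|\mathcal F|$ is at most
$c_N\exp[-(4/g)\sum_\alpha\alpha(N-\alpha)+o(N^3)]$. On the other hand,
\[
\tau_\alpha-\tau_\beta=\tau_\alpha\tau_\beta\sinh(x_\beta-x_\alpha)
\sinh(x_\beta+x_\alpha),\qquad |d\tau/dx|=\tau^2\sinh2x .
\]
By Eq.~(\ref{ltwo}), it follows that w.h.p.
\[
V^2\prod_\alpha|d\tau_\alpha/dx_\alpha|\ge
\exp\Big[-\frac4g\sum_\alpha\alpha(N-\alpha)-o(N^3)\Big].
\]
Together with Eq.~(\ref{dens}), this shows that the Lebesgue density of $t$ is
w.h.p.\ at most $e^{o(N^3)}/|\mathcal F|$. It is therefore enough to prove that
the typical matrices with $\dist(\hat t(T),t)\le e^{-\rho s}$, where $s=L/l$,
occupy a volume at most $e^{-cN^3}|\mathcal F|$. We call these matrices
\emph{recovered}.

We may assume that $\rho<1/2$. Choose $\rho_0<\rho_*<\rho_1<\rho_2<\rho$, and
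define typicality with $r=\lfloor\rho_0N\rfloor$. Put
\[
k=\lfloor\rho_1N\rfloor,\qquad\delta=e^{-\rho_2s},\qquad
\kappa=2(1-\rho_0)^2-1,\qquad\kappa_1=1-2(1-\rho_1)^2 .
\]
Both $\kappa$ and $\kappa_1$ are positive, and $\kappa\to0$ as
$\rho_0\to\rho_*$.

Move a $k\times k$ submatrix $A$ with the largest $|\det A|$ to the upper left
corner. There are at most $4^N$ choices, which we treat separately. Write
\begin{equation}\label{schur}
t=\begin{pmatrix}A&B\\B'&B'A^{-1}B+S\end{pmatrix}.
\end{equation}
In the coordinates $(A,B,B',S)$ the volume is unchanged. Exchanging one row or
one column of $A$ shows that the entries of $A^{-1}B$ and $B'A^{-1}$ have modulus
at most one. Exchanging both shows that the product of any entry of $A^{-1}$ and
any entry of $S$ has modulus at most two (cf.\ Ref.~\cite{Pan}). Hence the
singular values of $t$ and of $A\oplus S$ agree up to factors $N^C$, and
$\|S\|\lesssim\sigma_k\lesssim s_k(A)$.

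Divide the coordinate space into boxes, of side $\delta$ in each real coordinate
of $(A,B,B')$ and of side $e^{-2s}$ in each real coordinate of $S$. Consider a box
that contains a typical matrix for which $A$ is maximal. Since $\delta/\sigma_k$
is exponentially small, the bounds $\|A^{-1}B\|,\|B'A^{-1}\|\lesssim1$ hold
throughout the box. The singular values of $A$ change by bounded factors, and
those of $S$ change by at most $N^Ce^{-2s}$. So the box lies in $\mathcal F$, and
$T$ varies on it within a cube of side $N^C\delta$. It remains to bound the
fraction of the box occupied by recovered matrices for which $A$ is maximal.

Rescale the box to the unit cube, and consider the differential of $T$ at such a
matrix. All its $N^2$ singular values are $\gtrsim e^{-2s}$, because
$|t_{ab}|\gtrsim1$. Most of them are much larger. A variation $Z$ of $t$ changes
$S$ at first order by
\[
dS=\begin{pmatrix}-B'A^{-1}&1\end{pmatrix}Z
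\begin{pmatrix}-A^{-1}B\\1\end{pmatrix}.
\]
Each of the outer factors, when multiplied by $t$, has norm $\|S\|$. For
$Z\in\mathcal T$ this gives
$\|dS\|\lesssim(\sigma_k/\sigma_r)\|Z\|\le e^{-cN}\|Z\|$. So $\mathcal T$ is
exponentially close to a subspace on which $dS=0$. The real dimension of
$\mathcal T$ is $(1-\kappa+o(1))N^2$. By Lemma 3(a), at least $(1-2\kappa)N^2$
singular values of the differential are therefore $\gtrsim\delta\epsilon_1$. By
the Cauchy--Binet formula, one of its at most $4^{N^2}$ maximal minors has
modulus at least
\begin{equation}\label{minor}
\delta^{N^2}e^{-5\kappa sN^2}.
\end{equation}

Fix the choice of this minor, and let $\zeta\in[0,1]^{N^2}$ be the coordinates
that it does not use. On the set of points under consideration, the map to
$(T,\zeta)$ has Jacobian at least (\ref{minor}). It is also at most
$2^{3N^2}$-to-one there, by B\'ezout's theorem. Indeed, take $A^{-1}B$ and the
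lower right block of $t$ as additional unknowns. The preimages are then
nonsingular solutions of a square system of at most $3N^2$ quadratic equations.

At least $(\kappa_1-o(1))N^2$ of the coordinates $\zeta$ belong to $(A,B,B')$.
For given $T$, the recovered matrices lie within $e^{-\rho s}$ of one equivalence
class. That class depends on $2N$ phases, so they lie in at most $e^{CN^2}$ balls
of radius $2e^{-\rho s}$. Within each ball, each of these coordinates varies by
at most $4e^{-(\rho-\rho_2)s}$. The image of the recovered matrices thus has
volume at most
\[
\delta^{N^2}\exp[-\kappa_1(\rho-\rho_2)sN^2+o(N^3)].
\]
Dividing by (\ref{minor}), we see that they occupy a fraction at most
\[
\exp\big\{[5\kappa-\kappa_1(\rho-\rho_2)]sN^2+o(N^3)\big\}
\]
of the box. For $\rho_0$ close enough to $\rho_*$ this is at most $e^{-cN^3}$.
Summing over the minors, the boxes and the choices of $A$ completes the proof of
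(ii).

\medskip
In conclusion, let us compare the statistics of one angular transmission
coefficient with that of all of them. The distribution obtained in
Refs.~\cite{NR,KK} is dominated by the open channels, whose number is of order
$g$, and for large $g$ it is close to Rayleigh's law. The full array $T_{ab}$
resolves the eigenvalues of about $0.293N$ channels, whatever the value of $g$,
and almost all of these channels are closed. Part (i) used only
Eqs.~(\ref{prof}) and (\ref{head}) about the eigenvalues, so it also holds for the
lattice approximation $x_\alpha=\alpha/g$ of Ref.~\cite{KK}. Part (ii) used in
addition the bounds (\ref{dens}) and (\ref{ltwo}) for the DMPK distribution.

The theorem describes the information contained in the intensities. Reaching its
limit requires exponentially accurate data, and our reconstruction is an
exhaustive search. We have not determined whether an efficient algorithm attains
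the same exponent, or whether that exponent persists when $g$ grows with $N$.

\end{document}
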